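# Monotone Circuits and the Metric Entropy of Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monotone Boolean function of $n$ variables. Bshouty and Tamon (1996) showed that $f$ can be approximated to any fixed accuracy by a circuit of size $n^{O(\sqrt n)}$ which uses negations. We prove the same bound for monotone circuits, for which the best previous bound we know of is $2^{n-\Omega(\sqrt n)}$. We then prove a dimension-free counterpart: if $f$ has total influence $K$, then it is $\varepsilon$-close to a monotone formula of depth $\mathrm{poly}(K/\varepsilon)$. This improves exponentially on the bound given by Friedgut's junta theorem. Under any product measure, we also obtain monotone approximations of quasi-polynomial size for all monotone functions in $\mathsf{AC}^0$. A metric entropy estimate shows that the first bound is optimal up to a logarithmic factor in the exponent, and the second up to the degree of the polynomial. Finally, we show that the dimension-free formula can be learned from $2^{\mathrm{poly}(K/\varepsilon)}\log n$ random examples.

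## 1. Introduction

A function $f:\{-1,1\}^n\to\mathbb R$ is *monotone* if $f(x)\le f(y)$ whenever $x\le y$ coordinatewise, and *Boolean* if it takes values in $\{-1,1\}$. We interpret $1$ as true. Unless stated otherwise, circuits are built from variables, constants, negations and the gates $\wedge,\vee$ of fan-in two. A circuit is *monotone* if it has no negations. A circuit of depth $D$ unfolds into a formula of the same depth with at most $2^D$ leaves.

Let $\mu$ be a product probability measure on $\{-1,1\}^n$, which is uniform unless we say otherwise. Two Boolean functions are *$\varepsilon$-close* if $\mathrm{dist}(f,g)=\mu\{f\ne g\}\le\varepsilon$. The *total influence* of a Boolean function is
$$\mathrm{Inf}(f)=2\sum_{i=1}^n\mathbb P\{f(x)\ne f(x^{(i)})\},$$
where $x$ has law $\mu$ and $x^{(i)}$ is obtained from $x$ by resampling the $i$-th coordinate. For the uniform measure this is the usual quantity $\sum_S|S|\hat f(S)^2$. Logarithms are natural.

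### 1.1. Approximating monotone functions

For exact computation of monotone functions, negations can save an exponential factor in circuit size [Tar88]. Much less is known about their power in approximate computation under product measures (see [Kal10, BHST14, Ros15]).

A basic instance of this problem comes from learning theory. A monotone Boolean function has $\mathrm{Inf}(f)\le\sqrt n$, so it is $\varepsilon$-close to the sign of a polynomial of degree $\sqrt n/\varepsilon$. Bshouty and Tamon [BT96] deduced that it is $\varepsilon$-close to a circuit of size $n^{O_\varepsilon(\sqrt n)}$. This circuit depends on cancellations between Walsh functions, and the question is whether a monotone circuit can do as well.

Lange, Rubinfeld and Vasilyan [LRV22] showed that, at size $2^{\tilde O(\sqrt n/\varepsilon)}$, the approximating *function* can be taken to be monotone. Their circuit still uses negations. For monotone *circuits*, the best bound that we know of is $2^{n-\Omega_\varepsilon(\sqrt n)}$, due to Blais, Håstad, Servedio and Tan [BHST14]. Our first result answers the question.

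**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $n\ge2$. Every monotone Boolean function on $\{-1,1\}^n$ is $\varepsilon$-close to a monotone circuit of size $n^{O_\varepsilon(\sqrt n)}$. It is also $\varepsilon$-close to a monotone formula of depth $O_\varepsilon(n^{3/4}\log^{3/2}n)$.*

### 1.2. Influence and dimension-free upper bounds

The same question arises for functions with $\mathrm{Inf}(f)\le K$. By Friedgut's theorem [Fri98], such a function essentially depends on $2^{O(K/\varepsilon)}$ variables. Truncating its Walsh expansion then gives an approximating circuit of depth $\mathrm{poly}(K/\varepsilon)$, with negations. Without negations, the junta theorem gives only size $2^{2^{O(K/\varepsilon)}}$, and we are not aware of a better estimate. For DNF formulas the double exponential is necessary, by an example of O'Donnell and Wimmer [OW07].

**Theorem 2.** *Fix $n\ge3$, $K\ge1$ and $\varepsilon\in(0,1)$. Let $\mu$ be any product measure and let $f$ be a monotone Boolean function with $\mathrm{Inf}(f)\le K$. Then $f$ is $\varepsilon$-close to a monotone formula of depth*
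$$O\left(\Big(\frac{K\log n}{\varepsilon}\Big)^2\log\frac{2K\log n}{\varepsilon}\right).\tag{1}$$
*If $\mu$ is uniform, then $f$ is also $\varepsilon$-close to a monotone formula of depth*
$$O\left(\Big(\frac K\varepsilon\Big)^4\log\frac{2K}\varepsilon\right).\tag{2}$$

Ajtai and Gurevich [AG87] found monotone functions in $\mathsf{AC}^0$ that have no monotone $\mathsf{AC}^0$ circuits. Grigni and Sipser [GS92] asked whether monotone functions in $\mathsf{AC}^0$ have small monotone circuits of unrestricted depth; see [CO23] for lower bounds. For approximation under product measures we get the following.

**Corollary 3.** *Let $f$ be a monotone function computed by a circuit of depth $d$ and size $s\ge n\geq3$, with negations and unbounded fan-in. Under any product measure, $f$ is $\varepsilon$-close to a monotone formula of depth $O_{d,\varepsilon}\big((\log s)^{2d}\log\log s\big)$.*

These formulas do not have constant depth, so Kalai's question [Kal10] on approximation within monotone $\mathsf{AC}^0$ is not answered here.

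### 1.3. Metric entropy and lower bounds

Theorem 2 is in the spirit of the work of Eskenazis, Ivanisvili and Streck [EIS23]. They showed that, at a fixed scale and for large $n$, bounded polynomials of degree $d$ have metric entropy $2^{\Theta(d)}\log n$. Their covering uses a junta theorem to reduce the dimension to $2^{O(d)}$. Their packing consists of decision trees with $2^{d-1}$ freely chosen labels. They also recover a polynomial from its values on a Hamming ball.

Used alone, the junta reduction leaves a doubly exponential term. It becomes efficient when it is combined with an estimate that is polylogarithmic in the dimension, and this is how (1) gives (2). To prove (1), we recover $f$ from its restrictions to small subcubes. The interpolation formula for polynomials has alternating signs, whereas we use iterated majority votes.

Votes over noisy copies of the input were used by Gopalan, Nisan, Servedio, Talwar and Wigderson [GNSTW16] for functions of small *maximum* sensitivity, where the vote is correct at every point. Under a bound on the total influence some votes are wrong, and the errors could a priori double in each round. We show that they grow only like the square root of the number of rounds. The argument adapts the energy method of Esedoğlu and Otto [EO15] for the Merriman–Bence–Osher approximation of mean curvature flow.

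The packing also has a monotone analogue, in which Talagrand's random DNF [Tal96] replaces the tree. Estimates of this kind are known (see [BT96, BCOST15]), and we include a short proof.

**Proposition 4.** *Let $d$ be large enough and $n\ge d^2$. There are at least $\exp(2^{d-8})$ monotone Boolean functions on $\{-1,1\}^n$ with total influence at most $2d$ and pairwise distances at least $2^{-8}$. For one of them, every $2^{-10}$-close circuit has size $\Omega(2^d/d)$, even if negations are allowed.*

Fix $\varepsilon\le2^{-10}$. Taking $d=\lfloor\sqrt n\rfloor$, we conclude that the monotone circuit size needed to approximate all monotone functions is
$$2^{n^{1/2+o(1)}}.$$
Taking $d=\lfloor K/2\rfloor$, the monotone depth needed for total influence $K$ is $K^{\Theta(1)}$. We do not know whether the exponent $4$ in (2) can be lowered to $1$, or the exponent $3/4$ in Theorem 1 to $1/2$.

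### 1.4. Learning

As in [EIS23], the number of examples needed to find the approximation is logarithmic in the dimension.

**Theorem 5.** *Fix $n\geq 3$, $K\ge1$ and $\varepsilon\in(0,1)$. There are $Q=\exp\big((2K/\varepsilon)^{O(1)}\big)$ and an algorithm with the following property. Given $Q\log n$ uniform random examples of a monotone Boolean function $f$ with $\mathrm{Inf}(f)\le K$, it runs in time $Q\cdot\mathrm{poly}(n)$ and, with probability at least $2/3$, outputs a monotone formula of depth (2) which is $\varepsilon$-close to $f$.*

### Structure of the paper

Section 2 contains the proof of Proposition 4. Theorem 2 and Corollary 3 are proved in Section 3, Theorem 1 in Section 4 and Theorem 5 in Section 5.

## 2. Metric entropy and circuit size

*Proof of Proposition 4.* We may assume that $n=d^2$, since any further variables of an approximating circuit can be fixed without increasing the error. Divide the variables into $d$ groups of size $d$. A random term is the conjunction of one uniformly chosen variable from each group. It is satisfied with probability $2^{-d}$. Two independent terms are both satisfied by a uniform point with probability $4^{-d}(1+1/d)^d\le e4^{-d}$.

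Choose $2^{d-4}$ independent terms, and let $\Omega_j$ be the set of points which satisfy the $j$-th term and no other. Then
$$\mathbb E\,\mu(\Omega_j)\ge2^{-d}\Big(1-\frac e{16}\Big)\ge\frac34\,2^{-d}.$$
Fix terms for which the average of $\mu(\Omega_j)$ is at least $\frac342^{-d}$. Since $\mu(\Omega_j)\le2^{-d}$, there are $N=2^{d-5}$ indices with $\mu(\Omega_j)\ge2^{-d-1}$.

For a set $\sigma$ of these indices, let $f_\sigma$ be the disjunction of the corresponding terms. At a point where $f_\sigma=1$, at most $d$ coordinates are sensitive, so $\mathrm{Inf}(f_\sigma)\le2d$. Moreover,
$$\mathrm{dist}(f_\sigma,f_\tau)\ge2^{-d-1}|\sigma\triangle\tau|.$$
A Hamming ball of radius $N/4$ in $\{0,1\}^N$ has density at most $e^{-N/8}$. A greedy choice therefore gives $e^{N/8}$ sets with pairwise differences at least $N/4$, which proves the first assertion.

No circuit is $2^{-10}$-close to two of these functions, and there are $\exp(O(s\log(s+d)))$ circuits of size at most $s$. The second assertion follows. $\square$

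## 3. Influence and monotone formulas

Fix a product measure $\mu$ and $\delta\in(0,1]$. A *random restriction* $\rho$ selects each coordinate independently with probability $\delta$ and assigns to it a value drawn from its marginal. We write $\rho(x)$ for the point $x$ with the selected coordinates overwritten. Each such map is monotone. The noise operator is
$$P_\delta h(x)=\mathbb E_\rho\, h(\rho(x)).$$
It is the tensor product of the operators $(1-\delta)\mathrm{Id}+\delta\mathbb E_i$, where $\mathbb E_i$ averages over the $i$-th coordinate. It is therefore self-adjoint on $L_2(\mu)$ with spectrum in $[0,1]$. We write $P=P_\delta$ and $U=P_{\delta'}$, where $(1-\delta')^2=1-\delta$, so that $P=U^2$.

The *energy* of a Boolean function $g$ is
$$\mathcal E(g)=1-\langle g,Pg\rangle=\mathbb E\big[1-(Ug)^2\big]=2\,\mathbb P\{g(x)\ne g(\rho(x))\}.$$
If we apply $\rho$ one coordinate at a time, every intermediate point has law $\mu$. The union bound then gives
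$$\mathcal E(g)\le\delta\,\mathrm{Inf}(g).\tag{3}$$
Since $|g-a|=1-ga$ for $a\in[-1,1]$, we also have
$$\|g-Ug\|_1=1-\langle g,Ug\rangle\le1-\langle g,Pg\rangle=\|g-Pg\|_1=\mathcal E(g).\tag{4}$$

### 3.1. Iterated votes

The next lemma concerns the iteration $g\mapsto\mathrm{sign}(Pg)$, where votes that are within $\eta$ of a tie may be decided arbitrarily.

**Lemma 6.** *Let $t\geq1$ and $\eta\ge0$. Let $g_0,\ldots,g_t$ be Boolean functions such that $g_{j+1}\cdot Pg_j\ge-\eta$ pointwise for every $j<t$. Then*
$$\mathrm{dist}(g_0,g_t)\le3\sqrt t\,\big(\mathcal E(g_0)+4\eta t\big).$$

*Proof.* Put $E=\mathcal E(g_0)+4\eta t$ and $v_j=g_{j+1}-g_j$. At every point $v_j$ equals $0$ or $2g_{j+1}$, so $v_j\cdot Pg_j\ge-2\eta$. Hence
$$\mathcal E(g_{j+1})=\mathcal E(g_j)-2\langle v_j,Pg_j\rangle-\|Uv_j\|_2^2\le\mathcal E(g_j)+4\eta-\|Uv_j\|_2^2.$$
The energy is nonnegative, and therefore
$$\max_{j\le t}\mathcal E(g_j)\le E\qquad\text{and}\qquad\sum_{j<t}\|Uv_j\|_2^2\le E.\tag{5}$$

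Consider the polynomial $\psi(a)=(3a-a^3)/2$. It fixes $\pm1$ and has derivative $\frac32(1-a^2)$. For $a,u\in[-1,1]$ we have $1-u^2\le1-a^2+2|u-a|$. Integrating in $u$, we get
$$\forall\ a,b\in[-1,1],\qquad|\psi(b)-\psi(a)|\le\tfrac32\big((1-a^2)|b-a|+|b-a|^2\big).$$
We apply this with $a=Ug_j$ and $b=Ug_{j+1}$. Since $\mathbb E(1-a^2)^2\le\mathbb E(1-a^2)\le E$, the Cauchy–Schwarz inequality gives
$$\|\psi(Ug_{j+1})-\psi(Ug_j)\|_1\le\tfrac32\big(\sqrt E\,\|Uv_j\|_2+\|Uv_j\|_2^2\big).$$
By (5), $\sum_j\|Uv_j\|_2\le\sqrt{tE}$. Summing over $j$, we obtain
$$\|\psi(Ug_t)-\psi(Ug_0)\|_1\le\tfrac32(\sqrt t+1)E.$$
Finally, $g_j=\psi(g_j)$ and $\psi$ is $\frac32$-Lipschitz on $[-1,1]$, so (4) and (5) give $\|g_j-\psi(Ug_j)\|_1\le\frac32E$. Thus
$$2\,\mathrm{dist}(g_0,g_t)=\|g_t-g_0\|_1\le\tfrac32(\sqrt t+3)E\le6\sqrt t\,E.\qquad\square$$

### 3.2. Majority trees

Let $n\ge3$ and fix an integer $t\ge\log n$. Set
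$$\delta=\frac{\log n}t,\qquad\eta=\frac1{4t^2},\qquad k=\lceil t\log_2M\rceil+8,\tag{6}$$
where $M$ is the least odd integer with $M\ge8\eta^{-2}\log(4/\eta)$. Note that $\log M=O(\log 2t)$.

Label the edges of the complete $M$-ary tree of height $t$ by independent random restrictions. To a leaf whose path from the root has labels $\rho_1,\ldots,\rho_t$, associate the map $\pi=\rho_t\circ\cdots\circ\rho_1$. A coordinate is *free* at this leaf if none of $\rho_1,\dots,\rho_t$ selects it. The point $\pi(x)$ depends only on the free coordinates of $x$.

Given a Boolean function $h$, place the function $h\circ\pi$ at each leaf and a majority gate at each internal node. We denote by $\mathcal Th$ the random function computed at the root.

**Proposition 7.** *For every Boolean function $h$,*
$$\mathbb E\,\mathrm{dist}(\mathcal Th,h)\le6\sqrt t\,\mathcal E(h)+\frac7{\sqrt t}.\tag{7}$$
*Moreover, with probability at least $0.99$, every leaf has fewer than $k$ free coordinates.*

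*Proof.* Let $u_j(x)$ be the expected output at $x$ of the same construction with height $j$ and the same $\delta$ and $M$. Then $u_0=h$, and $u_{j+1}(x)$ is the expected majority of $M$ independent signs of mean $Pu_j(x)$.

Define two sequences of Boolean functions by $g_0^\pm=h$ and
$$g_{j+1}^-=1\iff Pg_j^->\eta,\qquad\qquad g_{j+1}^+=1\iff Pg_j^+\ge-\eta.$$
Both satisfy the hypothesis of Lemma 6.

*Claim.* For every $j$, we have $g_j^--\frac\eta2\le u_j\le g_j^++\frac\eta2$.

*Proof.* We use induction on $j$, the case $j=0$ being clear. The lower bound for $u_{j+1}(x)$ is trivial unless $g_{j+1}^-(x)=1$. In that case $Pu_j(x)\ge Pg_j^-(x)-\eta/2\ge\eta/2$. Hoeffding's inequality then gives $u_{j+1}(x)\ge1-2e^{-M\eta^2/8}\ge1-\eta/2$. The upper bound is symmetric. $\square$

We have $\mathbb P\{\mathcal Th(x)\ne h(x)\}=\frac12|h(x)-u_t(x)|$. The claim and Lemma 6 therefore give
$$\mathbb E\,\mathrm{dist}(\mathcal Th,h)\le\mathrm{dist}(h,g_t^-)+\mathrm{dist}(h,g_t^+)+\frac\eta4\le6\sqrt t\Big(\mathcal E(h)+\frac1t\Big)+\frac\eta4,$$
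which implies (7).

At a given leaf, the coordinates are free independently with probability $(1-\delta)^t\le1/n$. The probability that at least $k$ of them are free is at most $\binom nkn^{-k}\le1/k!\le2^{1-k}$. There are $M^t$ leaves, and $M^t2^{1-k}\le2^{-7}$. $\square$

Majority on $M$ bits has monotone formulas of depth $O(\log M)$, which can be constructed explicitly [AKS83] (see also [Val84]). A monotone function of $k$ variables has a monotone formula of depth at most $2k$, by the identity $h=h|_{x_i=-1}\vee(x_i\wedge h|_{x_i=1})$. Consequently, if every leaf carries a monotone function of fewer than $k$ variables, then the root is computed by a monotone formula of depth
$$O(t\log M)+2k=O(t\log2t).\tag{8}$$

*Proof of (1).* Take $t=\lceil(26K\log n/\varepsilon)^2\rceil$. By (3) and (7),
$$\mathbb E\,\mathrm{dist}(\mathcal Tf,f)\le\frac{6K\log n+7}{\sqrt t}\le\frac\varepsilon2.$$
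By Markov's inequality and Proposition 7, there is a labelling for which $\mathcal Tf$ is $\varepsilon$-close to $f$ and every leaf has fewer than $k$ free coordinates. Each leaf function $f\circ\pi$ is monotone, so (8) applies. $\square$

*Proof of Corollary 3.* Boppana [Bop97] proved that a circuit of size $s$, depth $d$ and unbounded fan-in has total influence $O(\log s)^{d-1}$ under the uniform measure. Let $x,y$ be independent with law $\mu$. For $\sigma\in\{-1,1\}^n$, let $f_{x,y}(\sigma)$ be the value of $f$ at the point whose $i$-th coordinate is $x_i$ if $\sigma_i=1$ and $y_i$ otherwise. The function $f_{x,y}$ is computed by the circuit for $f$ with its inputs replaced by literals or constants, so Boppana's bound applies to it.

Flipping $\sigma_i$ resamples the $i$-th coordinate. Hence the total influence of $f$ under $\mu$ is twice the expected uniform total influence of $f_{x,y}$, and is therefore $O_d((\log s)^{d-1})$. Now apply (1). $\square$

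### 3.3. Juntas

From now on $\mu$ is uniform. We use Friedgut's theorem [Fri98] in the following form (see [O'Do14, §9.6]). Here $\mathrm{Inf}_i(f)$ is the probability that flipping the $i$-th coordinate changes $f$.

**Theorem 8.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. There is $\tau=2^{-O(K/\varepsilon)}$ such that every Boolean function with $\mathrm{Inf}(f)\le K$ is $\varepsilon$-close to a Boolean function of the variables in $\{i:\mathrm{Inf}_i(f)\ge\tau\}$. This set has at most $K/\tau$ elements.*

*Proof of (2).* By Theorem 8, $f$ is $\frac\varepsilon{12}$-close to a function of the variables in a set $J$ with $3\le|J|\le2^{O(K/\varepsilon)}$. Let $f_z$ be the monotone function obtained by fixing the variables outside $J$ to a uniformly random value $z$. Then
$$\mathbb E_z\,\mathrm{dist}(f,f_z)\le\frac\varepsilon6\qquad\text{and}\qquad\mathbb E_z\,\mathrm{Inf}(f_z)\le K.$$
By Markov's inequality, some $z$ satisfies both $\mathrm{dist}(f,f_z)\le\varepsilon/2$ and $\mathrm{Inf}(f_z)\le3K$. Apply (1) to $f_z$, in dimension $|J|$ and with accuracy $\varepsilon/2$. $\square$

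## 4. Arbitrary monotone functions

In this section we identify a point $x$ with the set of its coordinates equal to $1$, and write $|x|$ for the size of this set. A *band of width $w$* is a set of the form $\{x:a\le|x|\le a+w\}$.

### 4.1. Removing negations on a band

Berkowitz [Ber82] showed that negations can be removed cheaply on a single layer of the cube. The next lemma does this on a band. Splitting the variables into blocks and hashing each block is a device from secret sharing, due to Liu and Vaikuntanathan [LV18] and to Applebaum, Beimel, Nir and Peter [ABNP20].

**Lemma 9.** *Let $h$ be a monotone function of $n\geq2$ variables computed by a circuit of size $s\geq1$ and depth $D$, and let $W$ be a band of width $w$. Then $h$ agrees on $W$ with a monotone circuit of size $n^{O(w+\sqrt n)}s$ and depth $D+O((w+\sqrt n)\log n)$.*

*Proof.* Pushing negations to the inputs at most doubles the size and does not increase the depth. We may thus regard the circuit as a monotone circuit $\tilde h$ in the $2n$ literals "$i\in x$" and "$i\notin x$".

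Partition the coordinates into at most $b=\lceil\sqrt n\rceil$ blocks $V_j$, each of size at most $b$. The *profile* of $x$ is the vector $(|x\cap V_j|)_j$. There are at most $(b+1)^b$ profiles.

Let $\alpha\le\beta$ be profiles of points of $W$ and put $e_j=\beta_j-\alpha_j$, so that $\sum_je_j\le w$. Colour the $\alpha_j$-element subsets of $V_j$ so that
$$|A\cup A'|>\beta_j\quad\text{whenever }A\ne A'\text{ have the same colour.}\tag{9}$$
A set which conflicts with $A$ arises from $A$ by deleting at most $e_j$ elements and adding as many. A greedy colouring therefore uses at most $(b+1)^{2e_j}$ colours. So there are at most $(b+1)^{2w}$ ways to choose a colour class $\mathscr C_j$ in every block.

For each choice $\mathscr C=(\mathscr C_j)_j$, let $H_{\alpha,\beta,\mathscr C}$ be the monotone circuit obtained from $\tilde h$ by the following substitutions, for $i\in V_j$:
$$[i\in x]\ \longmapsto\bigvee_{A\in\mathscr C_j,\ i\in A}[A\subseteq x],\qquad\qquad[i\notin x]\ \longmapsto\bigvee_{A\in\mathscr C_j,\ i\notin A}[A\subseteq x].$$
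Define
$$H(x)=\bigwedge_\beta\Big(\bigvee_j\big[|x\cap V_j|>\beta_j\big]\ \vee\ \bigvee_{\alpha\le\beta}\ \bigvee_{\mathscr C}H_{\alpha,\beta,\mathscr C}(x)\Big),$$
where $\alpha,\beta$ range over profiles of points of $W$. The substituted functions and the threshold tests are monotone functions of at most $b$ variables. Hence $H$ is a monotone circuit of the stated size and depth.

Suppose that $x\in W$ and $h(x)=1$, and fix $\beta$. If no threshold test holds, then the profile $\alpha$ of $x$ satisfies $\alpha\le\beta$. Let $\mathscr C_j$ be the class of $x\cap V_j$. Every literal which is true at $x$ has a true substitute, witnessed by $A=x\cap V_j$. Thus $H_{\alpha,\beta,\mathscr C}(x)\ge h(x)=1$. Since $\beta$ was arbitrary, $H(x)=1$.

Suppose now that $y\in W$ and $h(y)=-1$, and let $\beta$ be the profile of $y$. All threshold tests for this $\beta$ fail. Fix $\alpha$ and $\mathscr C$. By (9), at most one member of $\mathscr C_j$ is contained in $y$. Call it $A_j$, with $A_j=\varnothing$ if there is none, and put $y'=\bigcup_jA_j\subseteq y$. If the substitute of a literal is true at $y$, then the literal is true at $y'$. Hence
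$$H_{\alpha,\beta,\mathscr C}(y)\le h(y')\le h(y)=-1,$$
and $H(y)=-1$. $\square$

### 4.2. Low-degree approximation and vertex covers

Lemma 9 needs a function which is exactly monotone, and the sign of a truncated Walsh expansion need not be. Following Lange, Rubinfeld and Vasilyan [LRV22], we correct it by a local algorithm on the graph of violations.

Given an ordering of the edges of a graph, an edge belongs to the *greedy matching* if no earlier adjacent edge does. This matching is maximal. Membership of an edge can be decided recursively: examine the earlier adjacent edges in increasing order, and stop at the first one which is in the matching. We use the following theorem of Yoshida, Yamamoto and Ito [YYI12], which is their bound for the greedy independent set applied to the line graph.

**Theorem 10.** *In a graph of maximum degree at most $\Delta$, for a uniformly random ordering and a uniformly random edge, the expected total number of calls to this procedure is at most $\Delta$.*

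*Proof of Theorem 1.* It suffices to obtain error $8\varepsilon$, and we may assume that $2^{-n}\le\varepsilon$. Let $W$ be the band of width $w=\lceil\sqrt{2n\log(2/\varepsilon)}\rceil$ centred at $n/2$. By Hoeffding's inequality, $\mu(W)\ge1-\varepsilon$.

Put $\delta=\varepsilon/\sqrt n$ and $u=P_\delta f$. The function $u$ is monotone. Since $\mathrm{Inf}(f)\le\sqrt n$, (3) and (4) give $\|u-f\|_1\le\varepsilon$. Let $p$ be the part of $u$ of degree at most $\ell$, where $\ell$ is chosen below. As $\hat u(S)=(1-\delta)^{|S|}\hat f(S)$, the set $Z=\{|u-p|\ge\frac14\}$ satisfies
$$\mu(Z)\le16e^{-2\delta\ell}.\tag{10}$$
Define
$$A=W\cap\{p\ge\tfrac14\}\qquad\text{and}\qquad B=W\cap\{p\le-\tfrac14\}.$$
A linear threshold function of $N$ bits has circuits of depth $O(\log N)$. So membership in $A$ and in $B$ is decided in depth $O(\ell\log n)$ and size $n^{O(\ell)}$.

Join $x\in A$ to $y\in B$ whenever $x\le y$. Adjacent points differ in at most $w$ coordinates, so this graph has maximum degree at most $\Delta=(n+1)^w$. The set $Z$ is a vertex cover, since an edge avoiding $Z$ would give $u(x)>0>u(y)$.

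Given any vertex cover $C$, define a Boolean function $h_C$ as follows. It equals $-1$ below the band and $1$ above it. For $y\in W$, it equals $1$ exactly when $y\ge x$ for some $x\in A\setminus C$. Then $h_C$ is monotone, equals $1$ on $A\setminus C$ and equals $-1$ on $B\setminus C$. It therefore agrees with $f$ at every point of $W\setminus(Z\cup C)$ where $|u-f|\le\frac12$. Any Boolean function $H$ which agrees with $h_C$ on $W$ thus satisfies
$$\mathrm{dist}(H,f)\le3\varepsilon+\mu(Z)+\mu(C).\tag{11}$$
On $W$, the value $h_C(y)$ is a disjunction of at most $\Delta$ membership tests for $A\setminus C$. By Lemma 9, it remains to find a small cover $C$ for which membership can be decided in the required size or depth.

*Size.* Take $\ell=O_\varepsilon(\sqrt n)$ such that $\mu(Z)\le\varepsilon$. Given an ordering of the edges and a point $x$, run the recursive procedure on all edges at $x$, and abort if more than $L=\lceil\Delta^2/\varepsilon\rceil$ calls are needed. Let $C$ consist of the points which are matched or whose run aborts.

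For every ordering, $C$ is a vertex cover. The matched points have measure at most $2\mu(Z)$, because every edge meets $Z$. The graph has at most $2^{n-1}\Delta$ edges, so by Theorem 10 a uniform ordering and a uniform point need at most $\Delta^2$ calls on average. The run therefore aborts with probability at most $\varepsilon$.

To describe the ordering succinctly, give the edges ranks in the field with $2^{5n}$ elements, ordered as binary strings, and break ties lexicographically. Independent uniform ranks are distinct with probability at least $1-2^{-n}$, so with such ranks a run aborts with probability at most $2\varepsilon$. A run reads at most $2\Delta L$ ranks. Its law is thus unchanged if the ranks are the values of a random polynomial of degree less than $2\Delta L$ at the binary encodings of the edges.

Some choice of this polynomial gives $\mu(C)\le4\varepsilon$. With its coefficients hard-wired, membership in $C$ is decided by a circuit of size $\mathrm{poly}(\Delta,L,n^\ell)=n^{O_\varepsilon(\sqrt n)}$. Together with (11), this proves the first assertion.

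*Depth.* Let $R=\lceil n^{1/4}\sqrt{\log n}\rceil$ and $\Lambda=\Delta^{1/R}$. We use the degree-peeling procedure of Parnas and Ron [PR07] with ratio $\Lambda$. In round $r=1,\ldots,R$, delete all vertices whose degree in the remaining graph is at least $\Delta/\Lambda^r$. No edge survives the last round, so the deleted vertices form a cover $C$.

Before round $r$, all degrees are at most $\Delta/\Lambda^{r-1}$ and every edge meets $Z$. Hence at most $|Z|\Delta/\Lambda^{r-1}$ edges remain, and the round deletes at most $2\Lambda|Z|$ vertices. By (10), we have $\mu(C)\le2R\Lambda\,\mu(Z)\le\varepsilon$ for
$$\ell=\Big\lceil\frac1{2\delta}\log\frac{32R\Lambda}\varepsilon\Big\rceil=O_\varepsilon\big(n^{3/4}\sqrt{\log n}\big).$$

To decide whether $x$ survives a round, we count the remaining neighbours of $x$ among the at most $\Delta$ points obtained by flipping at most $w$ of its coordinates. Flipping a fixed set of coordinates only negates inputs, so each round adds $O(\log\Delta)$ to the depth. The total depth is
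$$O(\ell\log n+R\log\Delta)=O_\varepsilon(n^{3/4}\log^{3/2}n),$$
and (11) gives the second assertion. $\square$

## 5. Learning

*Proof of Theorem 5.* We obtain error $O(\varepsilon)$, which suffices after rescaling. Let $\tau$ be as in Theorem 8. Since $f$ is monotone, $\mathrm{Inf}_i(f)=\hat f(\{i\})$. As in [Ser04], we estimate these $n$ coefficients to within $\tau/4$ from $O(\tau^{-2}\log n)$ examples, and keep the indices whose estimate is at least $3\tau/4$. With probability at least $0.99$, the resulting set $J$ contains the set of Theorem 8 and has size $m\le2K/\tau$. We enlarge it if necessary so that $m\geq3$.

Take $t=\lceil(K\log m/\varepsilon)^2\rceil$ and the parameters (6) in dimension $m$, so that $\delta K\le\varepsilon$. Consider the monotone function $v=\mathbb E[P_\delta f\mid x_J]$. Since
$$\|f-\mathbb E[f\mid x_J]\|_1=\|f-\mathbb E[f\mid x_J]\|_2^2\le4\varepsilon,$$
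(3) and (4) give $\|f-v\|_1\le5\varepsilon$. Moreover, $v$ is an average of translates of $f$, so
$$\mathbb E|v(x)-v(\rho(x))|\le\mathcal E(f)\le\delta K.$$

Let $h_\theta$ be the Boolean function which equals $1$ exactly where $v>\theta$. The last inequality says that $\int\mathcal E(h_\theta)\,d\theta\le2\delta K$. Hence there are $\theta_+\in[\frac14,\frac12]$ and $\theta_-\in[-\frac12,-\frac14]$ with $\mathcal E(h_{\theta_\pm})\le8\delta K$. Both functions $h_{\theta_\pm}$ are $10\varepsilon$-close to $f$, and so (7) gives
$$\mathbb E\,\mathrm{dist}(\mathcal Th_{\theta_\pm},f)\le65\varepsilon.\tag{12}$$

Put $\gamma=M^{-t}2^{-k}/1600$. The Walsh coefficients of $v$ are $(1-\delta)^{|S|}\hat f(S)$ for $S\subseteq J$. Its Fourier weight above degree $\ell=\lceil\delta^{-1}\log(2/\gamma)\rceil$ is therefore at most $\gamma/2$. As in [LMN93], estimate the at most $(m+1)^\ell$ remaining coefficients from $\mathrm{poly}((m+1)^\ell/\gamma)$ new examples. With probability at least $0.99$, this gives a polynomial $p$ with $\|p-v\|_2^2\le\gamma$. The set $Z=\{|p-v|\ge\frac14\}$ then has measure at most $16\gamma$.

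Now sample the labelled tree on the coordinates in $J$, and abort if some leaf has at least $k$ free coordinates. The image of the map $\pi$ at a leaf is a subcube whose fixed coordinates are uniformly random. So the probability that some such subcube of dimension less than $k$ meets $Z$ is at most $M^t2^k\cdot16\gamma=0.01$.

At each leaf, place the function which equals $1$ at $x$ exactly when $p(y)\ge0$ for some $y\le\pi(x)$ in the subcube. This is a monotone function of the free coordinates. If the subcube avoids $Z$, then by the monotonicity of $v$ it lies between $h_{\theta_+}\circ\pi$ and $h_{\theta_-}\circ\pi$.

We output the monotone formula $H$ given by (8), which has depth (2). Outside the exceptional events,
$$\mathcal Th_{\theta_+}\le H\le\mathcal Th_{\theta_-}.$$
By (12) and Markov's inequality, $\mathrm{dist}(H,f)=O(\varepsilon)$ with overall probability at least $2/3$. Finally, $t$, $k$, $\ell$ and $\log m$ are all $(2K/\varepsilon)^{O(1)}$, which gives the bounds on the number of examples and the running time. $\square$
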